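# Concatenation Is the Least Sensitive Linear Wiring for Its Redundancy

Claude

*Autonomous unpublished manuscript*

## Abstract

The Catformer replaces residual addition with concatenation to obtain low sensitivity to weight perturbations. Its sensitivity of about $\log N$ at depth $N$ only ties that of a pre-norm residual network, so it is natural to ask whether concatenation is optimal in any sense. We answer this at initialization, for linear or ReLU feed-forward modules with population normalization. Consider all linear wirings in which any $a$ module inputs have at least the joint effective dimension that the Catformer guarantees, for every $a$. Among these, the Catformer has the least depth-averaged sensitivity at every depth and width, and it is the only minimizer up to isometry. We also determine the asymptotically optimal sensitivity when the dimension requirement is relaxed by a constant factor. If the wiring is limited to a fixed number $k$ of residual streams with static scalar mixing, and the factor is large enough, the optimum is $\Theta(N^{1/(2k-1)})$. Finally, in the infinite-width model, coordinatewise nonlinear gates can improve on the Catformer's constant but not on its logarithmic growth.

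## 1. Introduction

The wiring between the modules of a deep network affects how stably it trains. Davis et al. (2021) quantify this with *sensitivity*, the relative mean-square change in an activation under a small random perturbation of the weights. They find sensitivity of order $N$ for feedforward and post-norm networks, and of order $\log N$ for pre-norm networks and their own concatenating Catformer.

However, sensitivity alone cannot single out a good wiring. It does not distinguish the Catformer from pre-norm addition, and it drops to zero if every module simply reads the network input. Low sensitivity is easy to obtain when all modules see nearly the same features. We therefore ask:

> *How small can sensitivity be if the modules must not all see the same features, and which wiring attains the minimum?*

We measure the repetition of features by **redundancy**. A network with modules of output size $m$ has redundancy at most $\Lambda$ if the inputs of any $a$ modules have joint effective dimension at least $am/\Lambda$. Pre-norm addition has redundancy of order $N$, while the Catformer has redundancy below 2.

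We have two main results. Both concern initialization, linear wirings that do not depend on the data, population normalization, and linear or ReLU feed-forward modules.

First, **the Catformer is exactly optimal**. Every other wiring that matches its effective dimension guarantee has larger mean sensitivity, unless it is an isometric copy (Theorem 1). For each fixed $\Lambda\ge2$, the least mean sensitivity with linear modules is asymptotic to $\log N/(1+\log(\Lambda/2))$, and a truncated Catformer attains it (Theorem 2).

Second, **no fixed number of residual streams can match it**. With $k$ streams mixed by scalars, as in static hyper-connections (Zhu et al., 2025), the least mean sensitivity at any fixed redundancy $\Lambda\ge7$ is $\Theta(N^{1/(2k-1)})$. The lower bound holds for every fixed $\Lambda$ and allows different mixing coefficients at every layer (Theorem 3).

We then examine the assumptions. Treating channels individually escapes the polynomial bound (Proposition 2). At infinite width, coordinatewise gates cannot escape the logarithmic one (Theorem 4).

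## 2. Background and Preliminaries

Section 2.1 defines the architectures, and Section 2.2 reviews measures of stability and collapse. Throughout, $[N]=\{1,\dots,N\}$, $H_n=1+\dots+1/n$ and $H_0=0$.

### 2.1. Architectures

The input $y_0\in\mathbb R^m$ is independent of the weights and satisfies $\mathbb E\,y_0y_0^\top=I/m$. For $i\in[N]$, let

$$x_i=\sum_{j<i}C_{ij}\,y_j\in\mathbb R^{d_i}\qquad\text{(Wiring)}\tag{1}$$

$$y_i=F_i(x_i)\in\mathbb R^m\qquad\text{(Module)}\tag{2}$$

The $C_{ij}$ are arbitrary deterministic matrices, scaled so that $\mathbb E\|x_i\|^2=1$. We call this a *linear wiring*. The scaling is *population normalization*: it divides by a root mean square taken over weights and inputs. Under this convention, the rule of Davis et al. that normalization preserves sensitivity is exact.

The modules are either all linear, $F_i(x)=W_ix$, or all feed-forward, $F_i(x)=V_i\,\mathsf{ReLU}(W_ix)$. The weight matrices are independent and have i.i.d. centered Gaussian entries, scaled so that $\mathbb E\|y_i\|^2=1$.

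**Instantiations.** Pre-norm addition has $x_i=(y_0+\dots+y_{i-1})/\sqrt i$. Post-norm addition has $x_1=y_0$ and $x_{i+1}=(x_i+y_i)/\sqrt2$. The Catformer uses the dense connectivity of Huang et al. (2017):

$$x_i=\mathsf{concat}[y_0,\dots,y_{i-1}]/\sqrt i .$$

Weighted residuals and static hyper-connections are also linear wirings.

### 2.2. Metrics for stability and collapse

**Sensitivity.** Let $\theta$ denote the weights and $\tilde\theta$ an independent copy. For an activation $x$, write $\dot x=\frac{d}{d\delta}x(\theta+\delta\tilde\theta)|_{\delta=0}$. Its sensitivity is $\mathbb S[x]=\mathbb E\|\dot x\|^2/\mathbb E\|x\|^2$ (Davis et al., 2021, building on Liu et al., 2020). We write

$$s_i=\mathbb S[x_i],\qquad t_j=\mathbb S[y_j],\qquad \bar S=\frac1N\sum_{i=1}^Ns_i .$$

We average over depth because any single layer can be given sensitivity zero by wiring it to $y_0$. A readout that sums or concatenates $y_0,\dots,y_N$ has sensitivity $\bar S+O(1)$.

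**Similarity across layers.** Collapse is commonly diagnosed by pairwise similarities of hidden states, such as CKA (Kornblith et al., 2019). Gahtan et al. (2026) aggregate these into an effective depth, and show that it equals $2N/(N+1)$ for residual accumulation of orthogonal updates.

**Known trade-offs.** The closest precedent is the "seesaw" between vanishing gradients and representation collapse described by Zhu et al. (2025). They argue that it persists with one stream and show experimentally that more streams relieve it. Everett (2026) studies a related trade-off between Jacobian rank and the ensemble-like behavior identified by Veit et al. (2016). These works analyze particular designs. We know of no earlier optimality theorem for such a trade-off over all linear wirings, and no earlier tight bound in terms of the number of streams.

## 3. Redundancy

### 3.1. Definition

For nonempty $A\subseteq[N]$, let $\Sigma_A$ be the second-moment matrix of $\mathsf{concat}[x_i:i\in A]$. Its effective dimension is the usual participation ratio $\dim(A)=(\operatorname{tr}\Sigma_A)^2/\operatorname{tr}\Sigma_A^2$. Setting

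$$M_{il}=m\,\|\mathbb E\,x_ix_l^\top\|_F^2,\qquad R(A)=\sum_{i,l\in A}M_{il},$$

we have $\dim(A)=m|A|^2/R(A)$.

**Definition 1 (Redundancy).** The redundancy of a network is

$$\max_{A\ne\emptyset}\frac{m|A|}{\dim(A)}=\max_{A\ne\emptyset}\frac{R(A)}{|A|}.$$

For example, if $a$ modules all read the same output $y_j$, the redundancy is at least $a$. When each $x_i$ is a scalar combination of outputs, $M_{il}$ is the squared correlation of $x_i$ and $x_l$. In that case $\dim([N])/m$ is the formula of Gahtan et al., with expectations taken over the weights as well as the data. Unlike CKA, $M$ also gives a wide input credit for its additional dimensions.

### 3.2. Properties

Let $C_i=[C_{i0},\dots,C_{i,N-1}]$, with $C_{ij}=0$ for $j\ge i$. Let $p_{ij}=\|C_{ij}\|_F^2/m$ be the share of $x_i$ that comes from $y_j$.

**Proposition 1.** *Every linear wiring has the following properties.*

- ***Recursion.*** *We have $\sum_jp_{ij}=1$, $s_i=\sum_jp_{ij}t_j$ and $t_0=0$. For $j\ge1$, $t_j=1+s_j$ with linear modules and $t_j=2+s_j$ with ReLU modules.*
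- ***Load.*** *Let $g_j=\sum_{i\in A}p_{ij}$. Then*
$$R(A)=\frac1m\Big\|\sum_{i\in A}C_i^\top C_i\Big\|_F^2\ \ge\ \sum_jg_j^2,$$
*with equality exactly when $\sum_{i\in A}C_i^\top C_i$ is block diagonal with blocks $g_jI_m$.*

The proof is in Appendix A. Taking $A=[N]$ shows that redundancy is at least 1. ReLU modules double every sensitivity and leave $R$ unchanged, so we state the remaining results on linear wirings for linear modules.

### 3.3. Results for Established Architectures

*Table 1.* Sensitivity and redundancy of standard wirings, from Proposition 1.

| Name | $s_i$ | $M_{il}$ for $i\le l$ | Redundancy |
|---|---|---|---|
| Feedforward | $i-1$ | $\mathbf 1[i=l]$ | $1$ |
| Post-norm | $(i-1)/2$ | $2^{i-l}$ | $<3$ |
| Pre-norm | $H_i-1$ | $i/l$ | $\ge(N+1)/2$ |
| Catformer | $H_i-1$ | $1/l$ | $<2$ |

In the last two rows $p_{ij}=1/i$, and the sensitivity follows from $\sum_{j<i}H_j=iH_i-i$. For the Catformer and $A=\{i_1<\dots<i_a\}$,

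$$R(A)=\sum_{b=1}^a\frac{2b-1}{i_b}\le 2a-H_a,\tag{3}$$

with equality for $A=[a]$. It is the only wiring in the table with both logarithmic sensitivity and bounded redundancy.

## 4. Optimality of the Catformer

### 4.1. Exact optimality

Inequality (3) is the Catformer's guarantee on effective dimension. We compare it with every wiring that offers the same guarantee.

**Theorem 1.** *Fix $N$ and $m$. Suppose that a linear wiring satisfies $R(A)\le2|A|-H_{|A|}$ for all $A\subseteq[N]$. Then, for all $A$,*

$$\sum_{i\in A}s_i\ \ge\ \sum_{b=1}^{|A|}(H_b-1).\tag{4}$$

*In particular $\bar S\ge(1+1/N)H_N-2$. This last bound is an equality if and only if*

$$x_i=O_i\,\mathsf{concat}[y_0,\dots,y_{i-1}]/\sqrt i\quad\text{for every }i,$$

*for some matrices with $O_i^\top O_i=I$.*

Competitors may use any widths $d_i$, any signs and any mixing of channels, and they may depend on $N$. Even so, uniform concatenation is forced.

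The reason is an identity specific to the Catformer. Its first $a$ modules place total load $g_j=H_a-H_j$ on the output $y_j$, whose sensitivity is $t_j=H_j$. Thus $g_j+t_j$ is constant over the outputs in use. This is the condition for minimizing $\sum_jg_jt_j$ when $\sum_jg_j$ and $\sum_jg_j^2$ are fixed. Appendix B gives the proof.

### 4.2. The optimal trade-off

**Theorem 2.** *Fix $\Lambda\ge2$. As $N\to\infty$, the infimum of $\bar S$ over linear wirings of redundancy at most $\Lambda$ is*

$$(1+o(1))\,\frac{\log N}{1+\log(\Lambda/2)},$$

*uniformly in $m$. This rate is attained when module $i$ reads the normalized concatenation of $y_j$ for $0\le j<\lceil2i/\Lambda\rceil$.*

Logarithmic sensitivity is therefore unavoidable at bounded redundancy. The case $\Lambda=2$ also shows that the term $H_{|A|}$ in Theorem 1 has no effect on the leading order.

## 5. Bounded Memory and Gates

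The Catformer's state grows with depth. Sections 5.1 and 5.2 ask what a bounded state can achieve, and Section 5.3 drops linearity.

### 5.1. Multiple residual streams

A *$k$-stream wiring* is a linear wiring computed from a state $X_i\in\mathbb R^{k\times m}$ by

$$X_1=\gamma_0y_0^\top,\qquad x_i=\operatorname{vec}(B_iX_i),\qquad X_{i+1}=\Gamma_iX_i+\gamma_iy_i^\top .$$

Here $\Gamma_i\in\mathbb R^{k\times k}$, $\gamma_i\in\mathbb R^k$ and the $k$-column matrices $B_i$ are arbitrary and deterministic. Static hyper-connections are the case where $B_i$ has one row.

**Theorem 3.**

*(a) In a $k$-stream wiring of redundancy at most $\Lambda$, for every $S\ge0$,*

$$\#\{i:s_i\le S\}\ \le\ (6000\,k^8\Lambda)^k\,(S+1)^{2k-1}.$$

*(b) For all $k,N,m$, there is a $k$-stream wiring with one-row $B_i$, redundancy at most 7, and $\max_is_i\le k\lceil N^{1/(2k-1)}\rceil$.*

At least half of the layers have $s_i\le2\bar S$. Hence, for fixed $k$ and $\Lambda\ge7$, the optimal mean sensitivity is

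$$\Theta\big(N^{1/(2k-1)}\big).$$

One stream gives $N$, two give $N^{1/3}$, and four give $N^{1/7}$. In this form, the seesaw weakens with each added stream but persists for every fixed number.

At bounded redundancy, part (a) also shows that polylogarithmic sensitivity requires $k=\Omega(\log N/\log\log N)$. This is nearly sharp. Place the modules on a balanced binary tree, let each read its parent's output, and evaluate them depth first. This uses $O(\log N)$ streams and has sensitivity $O(\log N)$ and redundancy at most 2.

The proof is in Appendix C. The construction in (b) combines a nested schedule of the kind used in checkpointing (Griewank, 1992) with a weak form of input injection (as in Bai et al., 2019).

### 5.2. Channelwise wiring

Theorem 3 depends on all $m$ channels being mixed in the same way. Small memory alone does not imply it.

**Proposition 2.** *Let $N\ge3$, and suppose that $L=\lceil\log_2N\rceil$ divides $m$. There is a linear wiring that passes only $2m$ numbers between modules, has redundancy at most 4, and has $\max_is_i=O(L^2\log L)$.*

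### 5.3. Nonlinear gates

Now let $x_i$ be any coordinatewise function of the earlier outputs, and count every weight matrix as a layer. This includes activations, multiplicative gates and concatenation.

We work in the standard infinite-width model. One coordinate of each $y_j$ is represented by an independent standard Gaussian $\xi_j$. The input $x_i$ is represented by a vector-valued function $\phi_i(\xi_0,\dots,\xi_{i-1})$ with square-integrable weak derivatives and $\mathbb E\|\phi_i\|^2=1$. We take the tangent-kernel recursion (Jacot et al., 2018) as the definition of sensitivity in this model:

$$s_i=\sum_{j<i}t_j\,\mathbb E\|\partial_j\phi_i\|^2,\qquad t_i=1+s_i,\qquad M_{il}=\|\mathbb E\,\phi_i\phi_l^\top\|_F^2 .$$

We set $t_0=1$, so the embedding that produces $y_0$ is perturbed too. Without this, the infinitely many Hermite polynomials of $\xi_0$ would all have sensitivity zero. For linear wirings, the change only adds 1 to each $s_i$.

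**Theorem 4.** *In this model, redundancy at most $\Lambda$, where $\Lambda\ge1$, implies*

$$\bar S\ \ge\ \frac{\log N}{\log(17\Lambda)}-1 .$$

*Moreover, there are polynomial gates with $R(A)=|A|$ for all $A$ and $\bar S\le0.93\log N$ for all large $N$.*

The second statement shows that the exact constant in Theorem 1 requires a linear wiring. The proof is in Appendix D.

## 6. Conclusion

Sensitivity does not separate concatenation from addition, but sensitivity and redundancy together determine concatenation uniquely among linear wirings. They also give the exact exponent achievable with any fixed number of static residual streams.

These are statements about initialization at equal depth and module output size. They do not match parameter counts or address training. Extending them to general softmax attention modules and to data-dependent stream mixing remains open.

## A. Proof of Proposition 1

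Each module ends in a fresh matrix with i.i.d. centered entries. Condition on the input and on all weights and perturbations that precede this matrix. Then $y_j$ has centered i.i.d. coordinates, and so does $\dot y_j$. Since $\dot y_0=0$, it follows that

$$\mathbb E\,y_jy_l^\top=\mathbf 1[j=l]\,I/m,\qquad \mathbb E\,\dot y_j\dot y_l^\top=\mathbf 1[j=l]\,t_jI/m .$$

Substituting into (1) gives $\sum_jp_{ij}=1$ and $s_i=\sum_jp_{ij}t_j$.

For a linear module, $\dot y=\tilde Wx+W\dot x$ is a sum of uncorrelated terms with second moments $1$ and $s$. For a ReLU module,

$$\dot y=\tilde V\,\mathsf{ReLU}(Wx)+V\operatorname{diag}(\mathbf 1[Wx>0])(\tilde Wx+W\dot x).$$

On the event $x=0$ we have $\dot x=0$ almost surely, because $x$ is locally Lipschitz in the weights, so this event contributes nothing. Elsewhere, the symmetry $(W,\tilde W)\mapsto(-W,-\tilde W)$ shows that the indicator halves the second moment, just as the ReLU does in the forward pass. The two terms are uncorrelated, with second moments $1$ and $1+s$.

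Finally, $\mathbb E\,x_ix_l^\top=C_iC_l^\top/m$, which gives the formula for $R(A)$. The $j$-th diagonal block of $\sum_{i\in A}C_i^\top C_i$ has trace $mg_j$. Its squared Frobenius norm is therefore at least $mg_j^2$, with equality only for $g_jI_m$. Discarding the off-diagonal blocks completes the proof. ∎

## B. Proofs for Section 4

**Lemma 1.** *Let $h_1,\dots,h_n$ be real numbers such that, for each $b$, any $b$ of $t_0,\dots,t_{n-1}$ sum to at least $h_1+\dots+h_b$. Then for all $A\subseteq[n]$ and $u\in\mathbb R$,*

$$\sum_{i\in A}s_i\ \ge\ |A|u-\Big(R(A)\sum_{b=1}^n(u-h_b)_+^2\Big)^{1/2}.$$

*Proof.* Sort the loads $g_0,\dots,g_{n-1}$ as $g_{(1)}\ge\dots\ge g_{(n)}$, and put $g_{(n+1)}=0$. Let $T_b$ be the sum of $t_j$ over the indices of the first $b$ sorted loads. Summation by parts gives

$$\sum_{i\in A}s_i=\sum_jg_jt_j=\sum_b(g_{(b)}-g_{(b+1)})T_b\ \ge\ \sum_bg_{(b)}h_b.\tag{5}$$

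The loads sum to $|A|$, so the right side is at least $|A|u-\sum_bg_{(b)}(u-h_b)_+$. Apply Cauchy–Schwarz and $\sum_jg_j^2\le R(A)$. ∎

### B.1. Proof of Theorem 1

**Inequality.** We prove (4) for all $A\subseteq[n]$ by induction on $n$. The case $n=0$ is trivial.

By the case $n-1$, any $b$ of $t_1,\dots,t_{n-1}$ sum to at least $H_1+\dots+H_b$. Since $t_0=0$, Lemma 1 applies with $h_b=H_{b-1}$. Let $a=|A|$ and $u=H_a$. Then

$$\sum_{b=1}^n(H_a-H_{b-1})_+^2=\sum_{b=1}^a\Big(\sum_{i=b}^a\frac1i\Big)^2=\sum_{i,l\le a}\frac1{\max(i,l)}=2a-H_a .$$

Hence

$$\sum_{i\in A}s_i\ge aH_a-(2a-H_a)=\sum_{b=1}^a(H_b-1).$$

**Equality.** Suppose that (4) is an equality for $A=[n]$. Then every inequality above is tight. In particular, $R([n])=\sum_jg_j^2=2n-H_n$, and equality in Cauchy–Schwarz gives $g_{(b)}=H_n-H_{b-1}$.

All the differences $g_{(b)}-g_{(b+1)}=1/b$ are positive. Equality in (5) therefore gives $T_b=H_0+\dots+H_{b-1}$ for every $b$. The case $b=n$ says that (4) is also an equality for $[n-1]$.

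Descending from $n=N$, we obtain equality for every prefix, and so $t_j=H_j$ for all $j$. The values of $T_b$ then identify the sorting order, so the loads of $[n]$ are $g_j=(H_n-H_j)_+$. By the equality case of Proposition 1,

$$\sum_{i\le n}C_i^\top C_i=\operatorname{diag}\big((H_n-H_j)_+\,I_m\big)_{j}.$$

Subtracting the same identity for $n-1$ shows that $\sqrt n\,[C_{n0},\dots,C_{n,n-1}]$ is an isometry. Conversely, such isometries leave $C_i^\top C_i$ equal to its Catformer value, so they attain equality. ∎

### B.2. Proof of Theorem 2

Write $\psi=1+\log(\Lambda/2)$.

**Lower bound.** Fix $\varepsilon\in(0,1)$, and set

$$\kappa=\psi+\varepsilon,\qquad c=\varepsilon+\log(1/\varepsilon),\qquad f(v)=v(\log v-c)/\kappa,\qquad f(0)=0 .$$

We show by induction on $n$ that any $b$ of $t_0,\dots,t_{n-1}$ sum to at least $f(b)$. This holds for $n=1$, since $f(1)<0$.

Assume it for $n$, and let $A\subseteq[n]$ have size $a\ge1$. Apply Lemma 1 with $h_b=f(b)-f(b-1)$ and $u=f'(2a/\Lambda)$. By Jensen's inequality,

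$$\sum_b(u-h_b)_+^2\le\int_0^\infty(u-f'(v))_+^2\,dv=\frac1{\kappa^2}\int_0^{2a/\Lambda}\log^2\frac{2a}{\Lambda v}\,dv=\frac{4a}{\Lambda\kappa^2}.$$

Since $R(A)\le\Lambda a$ and $au=f(a)+a(2-\psi)/\kappa$, we obtain

$$\sum_{i\in A}s_i\ge f(a)-a\psi/\kappa,\qquad\text{and so}\qquad\sum_{i\in A}t_i\ge f(a)+a\varepsilon/\kappa .$$

Convexity and the inequality $\log(\varepsilon(a+1))\le\varepsilon(a+1)-1$ give

$$f(a+1)-f(a)\le f'(a+1)\le a\varepsilon/\kappa.$$

Thus $\sum_{i\in A}t_i\ge\max\{f(a),f(a+1)\}$. This covers both $A$ and $A\cup\{0\}$, and completes the induction.

Taking $A=[N]$ gives $\bar S\ge(\log N-c-\psi)/(\psi+\varepsilon)$. Let $N\to\infty$ and then $\varepsilon\to0$.

**Upper bound.** Let $n_i=\lceil2i/\Lambda\rceil\le i$. The truncated Catformer has $M_{il}=1/\max(n_i,n_l)\le\Lambda/(2\max(i,l))$, so its redundancy is at most $\Lambda$ by (3).

Fix $0<\kappa<\psi$. By Stirling's formula, $\log(n_i!)/n_i=\log i-\psi+o(1)$. This is at most $\log i-\kappa$ for all $i$ beyond some $i_0$. We claim that $t_i\le i_0+\log(i+1)/\kappa$. For $i\le i_0$, this follows from $t_i\le i$. For $i>i_0$, induction gives

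$$t_i=1+\frac1{n_i}\sum_{j<n_i}t_j\le1+i_0+\frac{\log(n_i!)}{\kappa n_i}\le i_0+\frac{\log i}\kappa .$$

Letting $\kappa\uparrow\psi$ finishes the proof. ∎

## C. Proofs for Bounded Memory

### C.1. Proof of Theorem 3(a)

Write $X_i=G_iY$, where $Y$ has rows $y_0^\top,\dots,y_{N-1}^\top$. Let $U_i$ be the row space of $G_i$ in $\mathbb R^N$, whose standard basis we call $e_0,\dots,e_{N-1}$. Then

$$\dim U_i\le k,\qquad U_i\subseteq\operatorname{span}(e_j:j<i),\qquad U_{i+1}\subseteq U_i+\mathbb Re_i .$$

Let $v^{<i}$ denote $v$ with all coordinates $j\ge i$ set to zero. The last two inclusions show that $v^{<i}\in U_i$ whenever $v\in U_b$ and $i\le b$.

The matrix $P_i=(B_iG_i)^\top B_iG_i$ is positive semidefinite, has trace 1, and has range in $U_i$. With $T=\operatorname{diag}(t_j)$, Proposition 1 gives

$$s_i=\operatorname{tr}(P_iT),\qquad R(A)=\Big\|\sum_{i\in A}P_i\Big\|_F^2.$$

We will show that wherever sensitivity stops growing, one more stream is occupied by an almost constant vector. Set $\eta=1/(3k)$ and $\sigma=S+1$. An *$r$-frame* on a nonempty interval $I\subseteq[N]$ is a list $z_1,\dots,z_r\in\operatorname{span}(e_j:j<\min I)$ such that

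$$1-\eta^2\le\|z_l\|^2\le1,\qquad|\langle z_l,z_{l'}\rangle|\le\eta\ \ (l\ne l'),\qquad\operatorname{dist}(z_l,U_i)\le\eta\ \ (i\in I).$$

Call layer $i$ *good* if $s_i\le S$. Let $n_r$ be the least positive integer such that every interval with an $r$-frame has at most $n_r$ good layers. We must bound $n_0$.

Given an $r$-frame with $r\le k$, put $Z=\sum_lz_lz_l^\top$. Since $\|Z\|_F\le k$, Cauchy–Schwarz gives

$$\sum_{i\in A}\operatorname{tr}(ZP_i)\le k\sqrt{\Lambda|A|}\qquad\text{for all }A.\tag{6}$$

**Step 1: intervals with a $k$-frame are short.** Let $i\in I$, and let $u\in U_i$ be a unit vector. Suppose that $|\langle z_l,u\rangle|\le\eta$ for all $l$. By Gershgorin's theorem, the matrix $V=[z_1,\dots,z_k,u]$ satisfies $\|Vc\|^2\ge1-\eta^2-k\eta$ for every unit vector $c$.

Since $\dim U_i\le k$, some unit vector $c$ has $Vc\perp U_i$. For this $c$, the distance condition gives $\|Vc\|^2\le k\eta^2$. Hence $1\le k\eta+(k+1)\eta^2\le5/9$, a contradiction.

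It follows that $\operatorname{tr}(ZP_i)\ge\eta^2$ throughout $I$. Applying (6) to $A=I$ gives

$$n_k\le k^2\Lambda/\eta^4=81k^6\Lambda .$$

**Step 2: splitting an interval with an $r$-frame, $r<k$.** Define

$$K=\sigma/\eta^2,\qquad Q=T+KZ,\qquad \mu_i=\min_{v\in U_i,\ \|v\|=1}v^\top Qv,\qquad\beta_i=K\operatorname{tr}(ZP_i).$$

Then $0\le\mu_i\le s_i+\beta_i$. If $i,i+1\in I$, then $e_i$ is orthogonal to $U_i$ and is an eigenvector of $Q$ with eigenvalue $t_i$. Therefore

$$t_i\ge\mu_i+1-\beta_i,\qquad\mu_{i+1}\ge\min(\mu_i,t_i).\tag{7}$$

Call $i\in I$ *heavy* if $\beta_i>1/2$, and *light* otherwise. Let $\nu$ be the number of heavy layers, and let $D$ be the sum of their $\beta_i$. By (6), $\nu/2\le D\le Kk\sqrt{\Lambda\nu}$. Hence

$$\nu\le4\Phi,\qquad D\le2\Phi,\qquad\text{where }\Phi=K^2k^2\Lambda=81k^6\Lambda\sigma^2 .$$

When $r=0$, we have $\nu=D=0$.

By (7), $\mu$ does not decrease after a light layer, and it decreases by at most $\beta_i$ after a heavy one. The total upward variation of $\min(\mu_i,\sigma)$ along $I$ is therefore at most $\sigma+D$.

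Deleting the heavy layers leaves at most $\nu+1$ runs, on each of which $\mu$ is nondecreasing. Every good light layer has $\mu_i\le\sigma$. Within each run, group the layers with $\mu_i\le\sigma$ by the value of $\lfloor2\mu_i/\eta^2\rfloor$. The groups are intervals. A run on which $\min(\mu_i,\sigma)$ rises by $\Delta$ has at most $2+2\Delta/\eta^2$ groups. The total number of groups is thus at most

$$2(\nu+1)+18k^2(\sigma+D).\tag{8}$$

**Step 3: each group has an $(r+1)$-frame.** Let $\{a,\dots,b\}$ be a group, and let $v\in U_b$ be a unit vector attaining $\mu_b$. Write $v=z+w$ with $z=v^{<a}\in U_a$.

The vector $w$ is supported on the indices $a\le j<b$. By (7), each such $e_j$ is an eigenvector of $Q$ with eigenvalue at least $\mu_a+1/2$. Thus

$$\mu_a+\eta^2/2\ \ge\ \mu_b=z^\top Qz+w^\top Qw\ \ge\ \mu_a+\|w\|^2/2 .$$

So $\|w\|\le\eta$ and $1-\eta^2\le\|z\|^2\le1$. For each $i$ in the group, $v^{<i}\in U_i$ lies within $\eta$ of $z$. Finally, $K\langle z_l,z\rangle^2\le z^\top Qz\le\sigma$, so $|\langle z_l,z\rangle|\le\eta$. Hence $z_1,\dots,z_r,z$ is an $(r+1)$-frame on the group.

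**Step 4: counting.** Every good layer is heavy or belongs to a group. By (8),

$$n_0\le20k^2\sigma\,n_1,\qquad n_r\le68k^2\Phi\,n_{r+1}=5508\,k^8\Lambda\sigma^2\,n_{r+1}\quad(1\le r<k).$$

Together with Step 1, this gives $n_0\le(6000k^8\Lambda)^k\sigma^{2k-1}$. ∎

### C.2. Proof of Theorem 3(b)

Let $q=\lceil N^{1/(2k-1)}\rceil$. The streams $w_1,\dots,w_k$ will hold distinct outputs. Set $w_k=y_0$. For $l=k-1,\dots,1$, let a module read $w_{l+1}$ and store its output in $w_l$.

A *level-$k$ step* is a module that reads $w_k$ and overwrites it. For $l<k$, a *level-$l$ step* reads

$$\sqrt{1-1/q}\;w_l+\sqrt{1/q}\;w_{l+1}$$

and overwrites $w_l$. Call $w_{l+1}$ the *side* input of this step. All other inputs, including those of the initial modules, are *main* inputs.

Let $\mathrm{Run}(0)$ be empty. For $1\le l<k$, let $\mathrm{Run}(l)$ consist of $q^2$ repetitions of "$\mathrm{Run}(l-1)$, then a level-$l$ step". Define $\mathrm{Run}(k)$ in the same way, but with $q$ repetitions. It has at least $q^{2k-1}\ge N$ modules. Execute it after the initial modules, and keep the first $N$ modules overall.

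**Sensitivity.** We always have $\mathbb S[w_l]\le(k-l+1)q$. This holds initially, and it holds for $w_k$, which is overwritten at most $q$ times. A level-$l$ step with $l<k$ preserves it, because

$$1+(1-1/q)(k-l+1)q+(k-l)=(k-l+1)q .$$

Hence $s_i\le kq$.

**Redundancy.** A module that reads two outputs overwrites one of them, so two distinct modules read at most one output in common. Thus $M_{il}=\sum_jp_{ij}p_{lj}$ for $i\ne l$. Since $M_{ii}=1$, we get $R(A)\le|A|+\sum_jg_j^2$.

Suppose that $y_j$ is the main input of $a_j$ modules in $A$ and the side input of $b_j$. Then $a_j\le2$, $b_j\le q^2$ and $g_j\le a_j+b_j/q$. Both $\sum_ja_j$ and $\sum_jb_j$ are at most $|A|$. Therefore

$$\sum_jg_j^2\le2\sum_ja_j^2+2q^{-2}\sum_jb_j^2\le6|A|.\qquad∎$$

### C.3. Proof of Proposition 2

Set $\ell=\lceil\log2L\rceil$, $\varepsilon=1/(2L\ell)$ and $q=\ell/\varepsilon$. Let $\pi(y)$ be $\sqrt L$ times the first $m/L$ coordinates of $y$. The state consists of $w\in\mathbb R^m$ and $z_0,\dots,z_{L-1}\in\mathbb R^{m/L}$. Initially $w=y_0$ and $z_0=\pi(y_0)$.

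The procedure $\mathrm{Visit}(l)$ performs the following twice.

1. Run $q$ modules, each of which reads $\mathsf{concat}[\sqrt{1-\varepsilon}\,w,\sqrt\varepsilon\,z_l]$ and overwrites $w$.
2. If $l<L-1$, set $z_{l+1}=\pi(w)$ and call $\mathrm{Visit}(l+1)$.

$\mathrm{Visit}(0)$ has at least $2^L\ge N$ modules, and we keep the first $N$.

**Sensitivity.** We claim that $\mathbb S[z_l]\le2l/\varepsilon$ and $\mathbb S[w]\le2L/\varepsilon$ throughout. A module replaces $\mathbb S[w]$ by $1+(1-\varepsilon)\mathbb S[w]+\varepsilon\mathbb S[z_l]$, which preserves the second bound. After $q$ modules,

$$\mathbb S[w]\le(2l+1)/\varepsilon+e^{-\ell}\,2L/\varepsilon\le(2l+2)/\varepsilon,$$

which gives the first bound for $z_{l+1}$. Hence $s_i\le2L/\varepsilon=4L^2\ell$.

**Redundancy.** The matrix $C_i^\top C_i$ is a sum of two terms. One is $1-\varepsilon$ times the projection onto block $i-1$. The other is $\varepsilon L$ times the projection onto the first $m/L$ coordinates of one block. Each block occurs in the second role for at most $2q$ modules. The triangle inequality and Proposition 1 give

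$$\sqrt{R(A)}\le\sqrt{|A|}+\sqrt{2q\varepsilon^2L|A|}=2\sqrt{|A|}.\qquad∎$$

## D. Proof of Theorem 4

**Lower bound.** Expand $\phi_i=\sum_\alpha\hat\phi_i(\alpha)\,\mathsf h_\alpha(\xi)$ in orthonormal Hermite polynomials. Put

$$p_{i\alpha}=\|\hat\phi_i(\alpha)\|^2,\qquad\tau_\alpha=\sum_j\alpha_jt_j,\qquad g_\alpha=\sum_{i\in A}p_{i\alpha}.$$

Then $\sum_\alpha p_{i\alpha}=1$. Since $\mathbb E\|\partial_j\phi_i\|^2=\sum_\alpha\alpha_jp_{i\alpha}$, we have $s_i=\sum_\alpha p_{i\alpha}\tau_\alpha$. Also,

$$R(A)=\sum_{\alpha,\alpha'}\Big(\sum_{i\in A}\langle\hat\phi_i(\alpha),\hat\phi_i(\alpha')\rangle\Big)^2\ge\sum_\alpha g_\alpha^2 .$$

Let $\beta=\log(17\Lambda)$ and $Z_n=\sum_{j=0}^ne^{-\beta t_j}$. We show by induction that $Z_n\le1/2$. This holds for $n=0$. Assume it for $n-1$. Summing over multi-indices supported on $\{0,\dots,n-1\}$,

$$\sum_\alpha e^{-\beta\tau_\alpha}=\prod_{j<n}(1-e^{-\beta t_j})^{-1}\le(1-Z_{n-1})^{-1}\le2 .$$

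For $v\in\mathbb R$, let $A_v=\{i\le n:s_i\le v\}$. With the loads of $A_v$,

$$\frac{2|A_v|}\beta\le\sum_\alpha g_\alpha\Big(v+\frac2\beta-\tau_\alpha\Big)\le\Big(\Lambda|A_v|\sum_\alpha\Big(v+\frac2\beta-\tau_\alpha\Big)_+^2\Big)^{1/2}.$$

Thus $|A_v|\le\frac14\Lambda\beta^2\sum_\alpha(v+2/\beta-\tau_\alpha)_+^2$. Integrating gives

$$\sum_{i\le n}e^{-\beta s_i}=\int_{\mathbb R}\beta e^{-\beta v}|A_v|\,dv\le\frac{e^2\Lambda}2\sum_\alpha e^{-\beta\tau_\alpha}\le e^2\Lambda .$$

Hence $Z_n\le(1+e^2\Lambda)/(17\Lambda)\le1/2$, which completes the induction. At $n=N$, Jensen's inequality gives $Ne^{-\beta\bar S}\le e^2\Lambda\le e^\beta$, as required.

**Example.** We use Hermite products indexed by trees, a basis familiar from the analysis of iterative algorithms (Jones & Pesenti, 2025). List the unlabeled rooted trees $\mathcal T_0,\mathcal T_1,\dots$ in nondecreasing order of size. For $i\ge1$, set $\phi_i=\mathsf h_\alpha$, where $\alpha_j$ counts the children of the root of $\mathcal T_i$ whose subtree is $\mathcal T_j$.

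These multi-indices are distinct, and each is supported on $j<i$. Thus $M$ is the identity and $R(A)=|A|$. By induction, $t_i$ is the number of vertices of $\mathcal T_i$.

Otter (1948) proved that the number of unlabeled rooted trees with $n$ vertices is asymptotic to $c\,n^{-3/2}\rho^n$, where $c>0$ and $\rho=2.955\ldots$. Therefore $\max_{i\le N}s_i=(1+o(1))\log N/\log\rho$, and $1/\log\rho<0.93$. ∎
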